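# Hedge Algorithm and a Shifted Exponential Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main result of Baes and Bürgisser: the Hedge Algorithm on a finite pool of experts is a Mirror Descent Scheme, and three variants of it satisfy improved regret bounds for bounded losses. The proof allows arbitrary positive step-sizes and non-decreasing positive projection parameters, and it loses nothing in the constants. Where earlier proofs call on the strong convexity of the entropy or on Hoeffding's Lemma, we average a known inequality in one real variable, which is checked by a single differentiation.

**Keywords:** Hedge Algorithm, Mirror Descent, Regret Bounds, Elementary Inequalities

## 1 Introduction

The Hedge Algorithm of Freund and Schapire [9] spreads a bet over $n$ experts, with weights that decay exponentially in their past losses. Baes and Bürgisser [3] (see also [4]) studied it with the tools of Convex Optimization. Their main result, which occupies Section 4 of [3], identifies the algorithm as a Mirror Descent Scheme and bounds the regret of three variants. For $T+1$ rounds with losses in $[-\mu,\rho]$, the best of these bounds is $(\mu+\rho)\sqrt{(T+1)\ln(n)/2}$. A variant that does not know $T$ loses a factor of about $\sqrt2$. Their proof relies on Nesterov's analysis of Primal-Dual Subgradient Algorithms [13] and on the strong convexity of the entropy, that is, on Pinsker's Inequality.

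Shorter proofs are known. The simplest ones we know combine an exponential potential with Hoeffding's Lemma. See Theorem 2.2 in Cesa-Bianchi and Lugosi [5] for constant parameters, and Chernov and Zhdanov [7], Chernov [6], and de Rooij et al. [14] for varying ones. A still more elementary argument averages the inequality $e^t\le1+t+t^2$ over the experts (see e.g. [1]). However, it needs small steps and gives a worse constant.

In this paper, we show that the more elementary argument gives the full result once the losses are suitably shifted. The algorithm does not change when the same number is added to the losses of all experts. Baes and Bürgisser gain a factor of two by centering the range of the losses. We move this range slightly off center. A pointwise bound on the exponential then yields their constant, for steps of any size.

The pointwise bound is an inequality of Delyon [8], who used it for martingales. The quantity that we track is the one of [6, 7]. Our contribution is their combination, which we have not seen elsewhere. The saving over [6, 7] is confined to one step of an already short proof: Hoeffding's Lemma, its only substantial ingredient, is replaced by a two-line computation. No result from the literature is used without proof.

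We recall the algorithm and its earlier analyses in Section 2, and we prove the regret bounds in Section 3. Baes and Bürgisser also establish two side results, their Theorems 2.5 and 6.1. The Appendix, which the main argument does not need, gives short proofs of both.

## 2 The Hedge Algorithm

### 2.1 The algorithm as a Mirror Descent Scheme

Let $n\ge2$, let $\Delta_n$ be the standard simplex of $\mathbb R^n$, and let $\mu,\rho\ge0$ with $\mu+\rho>0$. In round $k\ge 0$, we place a bet $x_k\in\Delta_n$ and then observe losses $\ell_k\in[-\mu,\rho]^n$. The *regret* is

$$R_T:=\sum_{k=0}^T\langle \ell_k,x_k\rangle-\min_{1\le j\le n}\sum_{k=0}^T\ell_{k,j}.$$

Given a decreasing *score function* $U:[-\mu,\rho]\to(0,\infty)$, the Hedge Algorithm takes $x_{k,j}$ proportional to $\prod_{m<k}U(\ell_{m,j})$.

All the methods in Section 4 of [3] are instances of the following scheme, in which $d(x):=\ln(n)+\sum_jx_j\ln(x_j)$ is the entropy prox-function.

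**Algorithm 2.1** *Choose step-sizes $\lambda_k>0$ and projection parameters $0<\beta_0\le\beta_1\le\cdots$. Let $s_0:=0$.*

**for** *$k\ge0$,*

&emsp;*Bet $x_k:=\arg\max\{\langle s_k,x\rangle-\beta_kd(x):x\in\Delta_n\}$.*

&emsp;*Receive $g_k\in\mathbb R^n$ and let $s_{k+1}:=s_k-\lambda_kg_k$.*

**end** ■

When $\beta_k=1$ and the $g_k$ are (stochastic) subgradients of a convex function, this is a Mirror Descent Scheme. The next computation is standard.

**Proposition 2.1 (Subsections 4.1 and 4.2 in [3])** *The bets of Algorithm 2.1 are*

$$x_{k,j}=\frac{\exp(s_{k,j}/\beta_k)}{\sum_{i=1}^n\exp(s_{k,i}/\beta_k)}.\tag{1}$$

*In particular, for $\lambda_k=\beta_k=1$ and $g_{k,j}=-\ln U(\ell_{k,j})$, they are the bets of the Hedge Algorithm.*

**Proof**

Call $p_j$ the right-hand side of (1). On $\Delta_n$, the function to maximize differs by a constant from $\beta_k\sum_jx_j\ln(p_j/x_j)$. We have $x_j\ln(p_j/x_j)\le p_j-x_j$, with equality exactly when $x_j=p_j$, and these upper bounds add up to $0$. ■

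These vectors $g_k$ are subgradients in both models of [3].

- For random losses $\ell_k=\ell(\omega_k)$, let $f(x):=E[-\sum_jx_j\ln U(\ell_j(\omega))]$. Then $g_k$ is the gradient of the integrand at $\omega_k$, hence a stochastic subgradient of $f$.
- For adversarial losses, let $U$ be continuous and let $f(x)$ be the maximum of $-\sum_jx_j\ln U(\ell_j)$ over a compact set of loss vectors. The adversary picks a maximizer $\ell_k$ at $x_k$. Then $f(x)\ge\langle g_k,x\rangle=f(x_k)+\langle g_k,x-x_k\rangle$, so $g_k\in\partial f(x_k)$.

Our bounds hold for every sequence of losses, and therefore in both models.

### 2.2 Earlier analyses

A proof by exponential potential has to estimate $\sum_jx_je^{u_j}$, where $x\in\Delta_n$ and $|u_j|\le c$. The proofs in [5, 6, 7, 14] do so with Hoeffding's Lemma [10]:

$$\ln\sum_jx_je^{u_j}\le\langle u,x\rangle+\frac{c^2}2.$$

The usual proofs of this lemma introduce the function $\theta\mapsto\ln\sum_jx_je^{\theta u_j}$ and differentiate it twice. They bound the second derivative uniformly in $x$, either as the variance of a tilted distribution or after a reduction to two points. They then apply Taylor's formula.

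Averaging $e^{u_j}\le1+u_j+c^2$ avoids all these steps. But this inequality fails for large $c$, and it produces $c^2$ instead of $c^2/2$.

## 3 The regret bounds follow from a scalar inequality

### 3.1 Shifting the losses

We would like to use $e^t\le1+t+c^2/2$, which is false at $t=c>0$. Since a common shift of the losses is harmless, it suffices that it holds on *some* interval of length $2c$. For $t=\pm c-\kappa c^2$, we have

$$e^t-1-t=\frac{c^2}2\pm\Big(\frac16-\kappa\Big)c^3+O(c^4),$$

which singles out $\kappa=1/6$. This shift works for every $c$.

**Lemma 3.1 (After Delyon [8])** *For all real numbers $u$ and $c$ with $|u|\le c$:*

$$e^{u-c^2/6}\le1+u+\frac{c^2}3.$$

**Proof**

The function $(1+u+u^2/3)\,e^{u^2/6-u}$ has derivative $(u^3/9)\,e^{u^2/6-u}$, so its minimum is its value $1$ at $u=0$. Hence $e^{u-c^2/6}\le e^{u-u^2/6}\le1+u+u^2/3\le 1+u+c^2/3$. ■

### 3.2 The general regret bound

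Baes and Bürgisser derive their three guarantees from the following inequality. They take it from [13], with $\beta_{T+1}$ in place of $\beta_T\le\beta_{T+1}$.

**Theorem 3.1** *Let $\lambda_k>0$ and $0<\beta_0\le\beta_1\le\cdots$. For every $T\ge0$, all $g_0,\dots,g_T\in\mathbb R^n$, and every $x\in\Delta_n$, Algorithm 2.1 satisfies:*

$$\sum_{k=0}^T\lambda_k\langle g_k,x_k-x\rangle\le\beta_T\ln(n)+\frac12\sum_{k=0}^T\frac{\lambda_k^2}{\beta_k}\|g_k\|_\infty^2.$$

**Proof**

Replacing $g_k$ by $\lambda_kg_k$, we may assume that $\lambda_k=1$. Let

$$r_{k,j}:=\sum_{m<k}\Big(\langle g_m,x_m\rangle-g_{m,j}-\frac{\|g_m\|_\infty^2}{2\beta_m}\Big),\qquad W_k(\tau):=\sum_{j=1}^ne^{\tau r_{k,j}}.$$

As $r_{k,j}-s_{k,j}$ does not depend on $j$, formula (1) reads $x_{k,j}=e^{r_{k,j}/\beta_k}/W_k(1/\beta_k)$.

Fix $k$ and write $u:=-g_k/\beta_k$, $c:=\|u\|_\infty$, and $v:=\langle u,x_k\rangle+c^2/3$. Then $(r_{k+1,j}-r_{k,j})/\beta_k=u_j-c^2/6-v$, and Lemma 3.1 gives:

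$$\frac{W_{k+1}(1/\beta_k)}{W_k(1/\beta_k)}=e^{-v}\sum_{j=1}^nx_{k,j}\,e^{u_j-c^2/6}\le e^{-v}(1+v)\le1.\tag{2}$$

Thus $W_k(1/\beta_k)\le n$ implies $W_{k+1}(1/\beta_k)\le n$. This in turn implies $W_{k+1}(1/\beta_{k+1})\le n$, because $W_{k+1}$ is convex and $W_{k+1}(0)=n$. Starting from $W_0\equiv n$, we reach $W_{T+1}(1/\beta_T)\le n$. Hence $r_{T+1,j}\le\beta_T\ln(n)$ for each $j$, and averaging with the weights $x_j$ proves the claim. ■

**Remark 3.1** *The proof of Lemma 3.1 also gives $e^{u_j-c^2/6}\le1+u_j+u_j^2/3$. With $v:=\sum_jx_{k,j}(u_j+u_j^2/3)$, the same argument shows that $\|g_k\|_\infty^2$ can be replaced, in the definition of $r$ and in the theorem, by*

$$\frac13\|g_k\|_\infty^2+\frac23\sum_{j=1}^nx_{k,j}\,g_{k,j}^2,$$

*which is never larger.* ■

### 3.3 The three variants

Let $\lambda_k=1$ and $g_{k,j}=-\ln U(\ell_{k,j})$, with an affine utility $\ln U(t)=\ln(\gamma)(at+b)$, where $\gamma\in(0,1)$, $a>0$, and $b\in\mathbb R$. We write $\eta:=a\ln(1/\gamma)$. Nesterov's sequence is defined by $\hat\beta_0:=1$ and $\hat\beta_{k+1}:=\sum_{i=0}^k1/\hat\beta_i$. The three parameter choices below are those of Subsections 4.3, 4.4, and 4.5 in [3].

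**Corollary 3.1** *In this setting, the following holds for every $T\ge0$ and all losses in $[-\mu,\rho]^n$.*

1. *If $\beta_k=1$ and $\eta=\frac1{\mu+\rho}\sqrt{\frac{2\ln(n)}{T+1}}$, then*
$$R_T\le\frac58(\mu+\rho)\sqrt{2(T+1)\ln(n)}.$$

2. *If $\beta_k=1$ and $\eta=\frac2{\mu+\rho}\sqrt{\frac{2\ln(n)}{T+1}}$, then*
$$R_T\le(\mu+\rho)\sqrt{\frac{(T+1)\ln(n)}2}.$$

3. *If $\beta_k=\nu\hat\beta_k$ and $\eta=\frac{2\nu\sqrt{2\ln(n)}}{\mu+\rho}$ for some $\nu>0$, then*
$$R_T\le(\mu+\rho)\,\frac{\hat\beta_T+\hat\beta_{T+1}}2\sqrt{\frac{\ln(n)}2}\le(\mu+\rho)\,\hat\beta_{T+1}\sqrt{\frac{\ln(n)}2}.$$

**Proof**

We have $g_{k,j}=\eta(\ell_{k,j}+b/a)$. By (1), the bets do not depend on $b$. We may therefore take $b/a=(\mu-\rho)/2$, so that $\|g_k\|_\infty\le\eta(\mu+\rho)/2$. Theorem 3.1 becomes:

$$R_T\le\frac{\beta_T\ln(n)}\eta+\frac{\eta(\mu+\rho)^2}8\sum_{k=0}^T\frac1{\beta_k}.$$

It remains to insert the parameters. In the third case, the sum equals $\hat\beta_{T+1}/\nu$. ■

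The first bound appears in [3] without the factor $5/8$. The second bound and the last expression in the third are exactly those of [3].

**Remark 3.2** *We have $\hat\beta_1=1$, $\hat\beta_2=2$, and $\hat\beta_{k+1}=\hat\beta_k+1/\hat\beta_k$ for $k\ge1$. Squaring shows that $\hat\beta_k^2\ge2k$ for $k\ge2$. For these $k$, we get $1/\hat\beta_k\le1/\sqrt{2k}\le\sqrt{2k+1}-\sqrt{2k-1}$. Summation gives $\hat\beta_{T+1}\le\sqrt{2T+1}+2-\sqrt3$, which implies the upper estimate that [3] quotes from [13].* ■

## 4 Appendix

### 4.1 Convex stochastic optimization

Let $Q$ be a closed convex set in a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. In this subsection, $d:Q\to\mathbb R$ is any continuous $\sigma$-strongly convex function with minimum $0$. Let $\phi(x,\omega)$ be convex in $x$ and integrable in $\omega$, and let $x^*$ minimize $f(x):=E[\phi(x,\omega)]$ on $Q$. All maps are assumed measurable.

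Fix step-sizes $\lambda_i>0$, parameters $0<\beta_0\le\beta_1\le\cdots$, and sample sizes $L_i\ge1$. The stochastic version of Nesterov's algorithm takes for $x_i$ the minimizer on $Q$ of

$$F_i(x):=\beta_id(x)+\sum_{m<i}\lambda_m\langle\tilde g_m,x-x_m\rangle.$$

It then draws fresh independent copies $\omega_{i,1},\dots,\omega_{i,L_i}$ of $\omega$. The vector $\tilde g_i$ is the average of subgradients of the functions $\phi(\cdot,\omega_{i,\alpha})$ at $x_i$.

**Theorem 4.1 (Compare Theorem 2.5 in [3])** *Assume that $d(x^*)\le D$, that $\|\tilde g_i\|_*\le\Gamma$ for all $i$, and that $\phi(x,\omega)-\phi(x,\omega')\le V$ for all $x,\omega,\omega'$, where $0<V<\infty$. For $k\ge 0$, let*

$$\Lambda:=\sum_{i=0}^k\lambda_i,\qquad A:=\sum_{i=0}^k\frac{\lambda_i^2}{L_i},\qquad B:=\beta_{k+1}D+\frac{\Gamma^2}{2\sigma}\sum_{i=0}^k\frac{\lambda_i^2}{\beta_i}.$$

*For every $\epsilon>0$, with probability at least $1-\exp\big(-2\epsilon^2\Lambda^2/(AV^2)\big)$, we have:*

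$$\min_{0\le i\le k}f(x_i)-f(x^*)\le\frac B\Lambda+2\epsilon.$$

Since $A\le(\sum_iL_i)\max_i(\lambda_i/L_i)^2$, this implies the statement of [3], whose failure probability also carries a factor $2$. The proof in [3] treats the sampling errors as independent, although $x_i$ depends on earlier samples. We condition on the past instead, as in [2, 10]. The first step is the usual argument for regularized leaders (see e.g. [12]).

**Proof**

We have $d\ge0$, and $x_i$ minimizes the $\sigma\beta_i$-strongly convex function $F_i$. Therefore, for every $x\in Q$:

$$F_{i+1}(x)\ge F_i(x_i)+\frac{\sigma\beta_i}2\|x-x_i\|^2-\lambda_i\Gamma\|x-x_i\|\ge F_i(x_i)-\frac{\lambda_i^2\Gamma^2}{2\sigma\beta_i}.$$

Chaining these inequalities from $F_0(x_0)=0$ to $F_{k+1}(x^*)$ yields $\sum_i\lambda_i\langle\tilde g_i,x_i-x^*\rangle\le B$. By convexity of $\phi$, it follows that $\sum_i\lambda_i(f(x_i)-f(x^*))\le B+S$, where $S$ is the sum of the variables

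$$Y_{i,\alpha}:=\frac{\lambda_i}{L_i}\Big(f(x_i)-\phi(x_i,\omega_{i,\alpha})-f(x^*)+\phi(x^*,\omega_{i,\alpha})\Big).$$

Let $\theta>0$, and write $E'$ for the expectation given the samples that precede $\omega_{i,\alpha}$. Given these samples, $\theta Y_{i,\alpha}$ has mean zero and lies in an interval of length $2c$, with $c:=\theta V\lambda_i/L_i$. It thus has the form $u-E'[u]$ with $|u|\le c$. The computation (2) now gives Hoeffding's estimate:

$$E'\big[e^{\theta Y_{i,\alpha}}\big]\le e^{c^2/6-E'[u]}\big(1+E'[u]+c^2/3\big)\le e^{c^2/2}.$$

Successive conditioning yields $E[e^{\theta S}]\le\exp(\theta^2AV^2/2)$. Markov's Inequality with $\theta:=2\epsilon\Lambda/(AV^2)$ shows that $S>2\epsilon\Lambda$ has probability at most $\exp(-2\epsilon^2\Lambda^2/(AV^2))$. ■

### 4.2 Piecewise linear utility

The last result says that certain piecewise linear utilities meet the condition that Freund and Schapire impose on score functions.

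**Theorem 4.2 (Theorem 6.1 in [3])** *Let $\mu,\rho\ge0$ with $\mu+\rho>0$, and let $a_-\le a_+<0$ with $(1-a_-)e^{a_+}\le1$. Define*

$$h(t):=\frac{a_+(\mu+t)}{\mu+\rho}\ \text{ on }[-\mu,0],\qquad h(t):=\frac{a_+\mu+a_-t}{\mu+\rho}\ \text{ on }[0,\rho],$$

*and $\gamma:=e^{h(\rho)}$. For every $t\in[-\mu,\rho]$:*

$$\gamma^{\frac{\mu+t}{\mu+\rho}}\le e^{h(t)}\le1-(1-\gamma)\frac{\mu+t}{\mu+\rho}.$$

**Proof**

Both inequalities are equalities at $-\mu$ and at $\rho$. The first one follows because $h$ is concave. As $e^h$ is convex on each of the two pieces, the second one only needs to be checked at $t=0$. With $p:=\mu/(\mu+\rho)$ and $q:=1-p$, and after division by $e^{pa_+}$, it reads:

$$1\le qe^{-pa_+}+pe^{qa_-}.$$

Since $e^{-a_+}\ge1-a_-$, the right-hand side is at least $G(-a_-)$, where $G(z):=q(1+z)^p+pe^{-qz}$. Finally, $G(0)=1$ and $G'(z)=pq\big((1+z)^{-q}-e^{-qz}\big)\ge0$ for $z\ge0$. ■
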